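# Spectral Filtering through an Unknown Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a general linear dynamical system can be learned in polynomial time even when its output is never observed. The learner may see only noisy labels, produced by an unknown monotone function at adversarially chosen times, or only the gradients of arbitrary convex losses. The transition matrix can be any matrix of spectral radius at most one. Our bounds are polynomial in the hidden dimension, and their growth with the number of labels is optimal up to logarithms. In one regime this optimality is among efficient algorithms, under a planted clique conjecture. The key result is that the response of every such system splits into single-phase responses with almost no cancellation.

## 1 Introduction

A linear dynamical system (LDS) maps inputs $x_t$ to outputs $z_t$ through a hidden state $h_t\in\mathbb R^d$:
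$$h_t=Ah_{t-1}+Bx_t,\qquad z_t=Ch_t+Dx_t. \tag{1}$$
Hazan, Lee, Singh, Zhang and Zhang [1] showed how to predict such a system without identifying it, even when $A$ has complex eigenvalues on the unit circle. Their predictor combines a convex relaxation over the unknown phases of the eigenvalues with a regression on the most recent outputs. The regression cancels the undamped modes, and their analysis depends on this to keep the relaxation bounded.

Often there are no outputs to regress on. Sensors saturate and measurements are intermittent. In a recurrent network, $z_t$ is an internal score that reaches the learner only through a nonlinearity and a loss. The classical model for this situation is the *Wiener system*, in which one observes $\sigma(z_t)$ plus noise for an unknown *link* function $\sigma$.

We show that the relaxation over phases, suitably normalized, needs no regression on outputs. This makes general LDSs learnable from all of these weaker kinds of feedback.

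### 1.1 Our contributions

Consider $T$ rounds with arbitrary bounded inputs. In $N$ of them, chosen by an adversary, the learner receives a label
$$y_t=\sigma(z_t)+\text{random noise}+\text{adversarial noise}.$$
Both the LDS and the monotone Lipschitz link $\sigma$ are unknown. Our main result is a deterministic polynomial-time algorithm whose predictions satisfy
$$\mathbb E\sum_{t\text{ labeled}}\big(\hat y_t-\sigma(z_t)\big)^2\le \tilde O(\sqrt N)+O(RL).$$
Here $R$ bounds $|z_t|$ and $L$ is the total adversarial noise. The hidden factor is polynomial in the dimensions and in $R$, and polylogarithmic in $T$ and in the size of the impulse response. The table lists our rates with such factors omitted and $L=0$.

| Feedback | Total error or regret | Matching lower bound |
|---|---|---|
| Unknown monotone link, no noise | $\mathrm{polylog}\,T$ | |
| Unknown monotone link, random noise | $\sqrt N$ | For polynomial time, assuming bipartite planted clique |
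| Unknown link of slope bounded below, random noise, all rounds labeled | $T^{1/3}$ | Unconditional |
| Arbitrary convex Lipschitz losses, no generative model | $\sqrt N$ | Unconditional |

- The only spectral assumption is $\rho(A)\le1$. Phases may be arbitrarily close, and Jordan blocks are allowed. We know of no earlier efficient algorithm with a sublinear bound for this class in any row of the table.
- The last row extends to unknown polynomial readouts of a bounded hidden state, of any fixed degree and with no monotonicity.
- For invertible links we also handle the adversarial hidden-state noise of [1], without their assumption on a polynomial vanishing at the phases.

### 1.2 Techniques

Diagonalizing $A$ writes the output as a sum of modes, each with one phase. Near a Jordan block, however, the modes can be arbitrarily larger than their sum. A bound on $z$ then says nothing about the pieces to be learned.

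We split the output itself instead. We construct causal scalar filters $\phi_a$ that sum to the identity and have total $\ell_1$ norm $\tilde O(d^{3/2})$. The pieces $\phi_a*z$ are then small whenever $z$ is small. Each $\phi_a$ also cancels every pole of the system and is concentrated near one phase. As a result, $\phi_a*z$ is, up to negligible error, a linear function of a few *fixed* convolutions of the input.

The algorithm assigns a gambler to each phase and time scale. The gambler bets on correlations between its convolutions and the prediction errors, and we predict so that no gambler gets rich. The errors are then nearly uncorrelated with the output of every LDS. Monotonicity of the link converts this into an error bound.

### 1.3 Related work

Spectral filtering was introduced for symmetric $A$ in [2] and extended to complex eigenvalues in [1], which is the closest earlier work. Regression on past outputs was developed further in [3]. Regret against the Kalman filter has been bounded under a closed-loop stability margin [4, 5] or a real closed-loop spectrum [6].

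More recently, Marsden and Hazan [7] obtained polylogarithmic error for a restricted set of complex spectra. Their bound, unlike ours, is independent of $d$. Ran-Milo, Assos and Hazan [8] confine the autoregression to a few exceptional modes, and Pai and Zheng [9] treat unbounded observations. All of these methods observe the linear output. Nonlinear dynamics are treated in [10, 11] through a linear observer, at a cost that depends on its spectral gap and conditioning.

The classical theory of Wiener systems assumes stable dynamics and random inputs [12]. The finite-sample analysis in [13] assumes an observed state and a known link. Without dynamics, our model is the single-index model, learned by the Isotron [14, 15] and by omniprediction [16, 17, 18]. We borrow their argument that combines calibration with monotonicity. Applied directly to the input history, their bounds scale with the norm of the impulse response, which makes them vacuous for undamped systems. Atomic-norm relaxations over poles [19] likewise depend on a norm of the system.

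Several of our tools are known. Polynomials with prescribed zeros and small norm go back to Halász [20], and related filters are used for adaptive denoising in [21]. Our gambler is the online Newton step [22], with the projection of [23], applied to betting as in [24]. We combine gamblers by addition [25] and by defensive forecasting [26]. A statistical-query barrier similar to our computational one appears in [27].

## 2 Preliminaries

### 2.1 Setting

The system (1) has inputs $x_t\in[-1,1]^n$, a scalar output, and $h_0=0$. A nonzero initial state can be supplied through an extra input coordinate that fires once. The impulse response consists of the row vectors $g_0=CB+D$ and $g_t=CA^tB$ for $t\ge1$. We assume the following, for numbers $1\le R\le S$.

1. The spectral radius satisfies $\rho(A)\le1$.
2. The impulse response satisfies $\|g_t\|_1\le S$ for $0\le t<T$.
3. On the inputs actually presented, all outputs $z_1,\dots,z_T$ lie in a closed interval $I\subseteq[-R,R]$.
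4. The link $\sigma:I\to[0,1]$ is nondecreasing, $1$-Lipschitz and onto.

The learner knows $T\ge2$, $d$ and $S$. Only $\log S$ enters our bounds. If the four matrices have entries at most $M\ge 1$ in magnitude, Schur triangularization shows that $\log S=O(d\log(dnMT))$ suffices. A link that is not onto can be extended with slope one, which increases $R$ by at most one.

The system and the link are fixed in advance. In round $t$, the adversary chooses $x_t$, the learner predicts $\hat y_t\in[0,1]$, and the adversary decides whether the round is labeled. If it is, the learner sees
$$y_t=\sigma(z_t)+\nu_t+\xi_t\in[0,1].$$
The noise $\nu_t\in[-1,1]$ has mean zero given everything that precedes it, and $\xi_t$ is arbitrary. Both are set to zero in unlabeled rounds. At most $N$ rounds are labeled, where $1\le N\le T$. We write
$$\mathsf{Err}=\sum_{t\text{ labeled}}(\hat y_t-\sigma(z_t))^2,\qquad V=\mathbb E\sum_t\nu_t^2\le N,\qquad L=\mathbb E\sum_t|\xi_t|.$$

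In the *convex setting* there is no link and no generative model. The learner predicts $\hat z_t\in\mathbb R$, and in at most $N$ rounds the adversary then reveals a convex $1$-Lipschitz loss $\mathcal L_t$. The regret against a system is $\sum_t\big(\mathcal L_t(\hat z_t)-\mathcal L_t(z_t)\big)$, summed over those rounds.

### 2.2 Filters with phases

Fix a sufficiently large absolute constant $C_0$, and set
$$\Lambda=\lceil C_0\ln(2dnST)\rceil,\qquad \tau=\lceil 9d^2\ln(4d)\rceil,\qquad k=8\tau\Lambda .$$
The *scales* are the numbers $s=2^i\Lambda$ with $1\le2^i\le T$. Let $\mathcal A$ be the set of pairs $a=(s,j)$, where $s$ is a scale and $0\le j<2s$. Thus $|\mathcal A|\le4T\Lambda$.

The space $\mathcal F_{s,j}$ consists of the filters on lags $0\le t<T$ spanned by
$$t^i\cos(\pi jt/s)\,\mathbf 1[t<\tau s]\quad\text{and}\quad t^i\sin(\pi jt/s)\,\mathbf 1[t<\tau s],\qquad 0\le i<k.$$
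These play the role of the modulated wave-filters of [1]. Fix an orthonormal basis of each space.

For a stream $v_t\in[-1,1]^{n'}$, the feature vector $X_t^a$ lists the convolutions at time $t$ of each basis filter of $\mathcal F_a$ with each coordinate of $v$. Its dimension is at most $2kn'$. By Bessel's inequality, its norm is at most $\sqrt{Tn'}$.

### 2.3 Notation

From here on, $\tilde O(\cdot)$ hides only powers of $\Lambda$. Signals vanish for $t\le0$, and their norms are taken over $1\le t\le T$. We identify a filter $f$ with its generating function $\sum_tf_t\zeta^t$. Distances between angles are taken modulo $2\pi$. We write $\mathsf T_i$ for the Chebyshev polynomials and $\|u\|_Q^2=u^\top Qu$. Running time counts operations on real numbers.

## 3 Algorithm

**Definition (Gambler).** A gambler with parameter $\ell$ starts with wealth $W=1$, vector $w=0$ and matrix $Q=e^{-2\ell}\mathrm{Id}$. Given a feature vector $X$, it bets
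$$\beta=\mathrm{clip}_{[-1/2,1/2]}\langle w,X\rangle .$$
Its *stake* is $W\beta$. On receiving a payoff $r\in[-1,1]$, it computes
$$\tilde w=\mathop{\rm argmin}_{|\langle u,X\rangle|\le1/2}\|u-w\|_Q,\qquad \nabla=\frac{rX}{1+r\beta},$$
and then updates, in order,
$$W\leftarrow W(1+r\beta),\qquad Q\leftarrow Q+\tfrac14\nabla\nabla^\top,\qquad w\leftarrow\tilde w+Q^{-1}\nabla .$$

We take $\ell=\Lambda$ unless stated otherwise. A *bank* on a stream has one gambler for each $a\in\mathcal A$, with features $X_t^a$.

To deal with the link, some features depend on the prediction that is about to be made. For $0\le i\le T$, let $\mathrm{ramp}_i(y)=\mathrm{clip}_{[0,1]}(Ty-i+1)$. For each power of two $K\le T$, define the stream
$$v_t^K=\Big(x_t,\ \big(\mathsf T_i(2\hat y_t-1)\big)_{0\le i<K},\ \big(\mathsf T_i(2y_{t-1}-1)\big)_{0\le i<K}\Big),$$
whose last block is zero if there was no label at time $t-1$.

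**Algorithm 1 (Prediction through an unknown link).** Create a bank on $x$, a bank on each $v^K$, and a gambler for each scalar feature $\mathrm{ramp}_i(\hat y_t)$. For $t=1,\dots,T$:

1. Receive $x_t$. Let $\Phi_t(y)$ be the total stake of all gamblers if the prediction were $y$.
2. If $\Phi_t(0)\le0$, predict $0$. Otherwise, if $\Phi_t(1)\ge0$, predict $1$. Otherwise, use bisection to find and predict a point with $|\Phi_t(\hat y_t)|\le1/T$.
3. If a label arrives, update every gambler with payoff $r_t=y_t-\hat y_t$.

**Algorithm 2 (Convex losses).** Create a bank on $x$. For $t=1,\dots,T$:

1. Receive $x_t$, and predict the average stake $\hat z_t$ of the gamblers.
2. If a loss arrives, update every gambler with payoff $r_t=-\mathcal L_t'(\hat z_t)$, using any subgradient.

In both algorithms, we set $r_t=0$ in rounds without feedback.

## 4 Analysis

**Theorem 1 (Main).** Under the assumptions of Section 2.1, Algorithm 1 runs in time $\mathrm{poly}(T,d,n,\log S)$ and satisfies
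$$\mathbb E\,\mathsf{Err}\le\tilde O\big(d^{5/2}R\sqrt{nV}+d^5nR^2\big)+O(RL).$$

The same algorithm does better when the link has no flat parts.

**Theorem 2 (Invertible links).** Suppose also that every round is labeled and that $\sigma$ has a $(1/\alpha)$-Lipschitz inverse. Let $K\le T$ be a power of two. Let $E_K$ be the least uniform error on $[0,1]$ in approximating $\sigma^{-1}$ by a polynomial of degree less than $K$.

(a) Algorithm 1 satisfies
$$\mathbb E\,\mathsf{Err}\le\tilde O\big(d^5(n+K)(R+1/\alpha)\big)+O\big(TE_K^2+\mathbb E\|\xi\|_2^2/\alpha\big).$$

(b) Suppose that $\nu=0$, and that adversarial vectors $\eta_t$ with $\|\eta_t\|_2\le1$ are added to the state recursion, with the outputs remaining in $I$. Suppose that $\Psi^{-1}A\Psi$ is diagonal, and put $R_\Psi=\|C\Psi\|_2\|\Psi^{-1}\|_2$. Then
$$\mathsf{Err}\le\mathrm{poly}(d,R,R_\Psi,1/\alpha,\Lambda)\,(n+K)+O\Big(TE_K^2+\frac{\|\xi\|_2^2}{\alpha^2}+d^2R_\Psi^2\sum_t\|\eta_t\|_2^2\Big).$$

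Jackson's theorem gives $E_K=O(1/(\alpha K))$, so taking $K\approx T^{1/3}$ yields the rate $T^{1/3}$. If $\sigma^{-1}$ has $b$ bounded derivatives, then $E_K=O(K^{-b})$ and the rate is $T^{1/(2b+1)}$. If it is analytic near $[0,1]$, then $E_K$ decays geometrically and the rate is polylogarithmic. The algorithm does not need to know which case holds.

**Theorem 3 (Convex losses).**

(a) Algorithm 2 runs in polynomial time and has regret $\tilde O(d^{5/2}R\sqrt{nN})$ against every system satisfying Assumptions 1–3.

(b) Consider systems with vector outputs $z_t\in[-1,1]^m$, each coordinate satisfying Assumptions 1–2. Let $F$ range over polynomials of degree at most $p$ whose coefficients have $\ell_1$ norm at most $R$. For each $p\ge1$, a variant of Algorithm 2 runs in time $\mathrm{poly}(T,d,n,\log S)^p$ and has regret $\tilde O(d^{5/2}\sqrt n)^p\,R\sqrt N$ against every predictor $F(z_t)$.

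We outline the three steps of the argument below. Appendices A, B and C contain the corresponding proofs.

### 4.1 Approximation theorem for general LDSs

**Theorem 4 (Approximation; informal).** For every LDS satisfying Assumptions 1–2 there are vectors $u_a$ such that, on every input, the signals $z_t^a=\langle u_a,X_t^a\rangle$ satisfy
$$z\approx\sum_az^a,\qquad \sum_a\|z^a\|_p\lesssim\tilde O(d^{3/2})\,\|z\|_p\quad(1\le p\le\infty).$$

The formal version is Theorem 9. To see the idea, let $q(\zeta)=\det(\mathrm{Id}-\zeta A)$. Filtering by any multiple of $q$ turns the impulse response into a finite one. For each scale $s$, we find a multiple $H_s=1+O(\zeta^s)$ of degree $\tilde O(d^2s)$ that is bounded by a constant on the unit circle. On lags below $T$,
$$1=H_\Lambda+\sum_s(H_{2s}-H_s).$$

The term at scale $s$ begins with a delay of $s$ steps. This delay leaves room to split it into frequency bands of width about $1/s$ while keeping every piece causal. Composed with the system, each piece has length $\tilde O(d^2s)$ and bandwidth $\tilde O(1/s)$, and hence $\tilde O(d^2)$ degrees of freedom. Finally, $H_s\approx1$ away from the $d$ phases of $A$, so few bands carry appreciable weight.

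### 4.2 Correlation bound for a bank of gamblers

A gambler's wealth grows exponentially if its features correlate with the payoffs. Summing the resulting bounds over the pieces of Theorem 4 gives the following.

**Theorem 5.** Consider a bank on a stream in $[-1,1]^{n'}$, where $n'\le n+2T$, and suppose that every gambler ends with wealth at most $e^\Lambda$. Let $z$ be the output on this stream of any LDS with $d$ hidden states, $\rho(A)\le1$, and $\|g_t\|_1\le5TS$ for $t<T$. Then
$$\sum_tr_tz_t\le\kappa\min\big\{\|r\|_2\|z\|_\infty,\ \|z\|_2\big\}+\kappa^2\|z\|_\infty+1, \tag{2}$$
where $\kappa=\tilde O(d^{5/2}\sqrt{n'})$.

The first entry of the minimum involves only the payoffs in labeled rounds. This is the source of the dependence on $N$ in place of $T$, and it requires the case $p=\infty$ of Theorem 4.

### 4.3 Competing with the true system and link

Suppose for intuition that $\sigma$ has an inverse $\psi$. Since $\sigma$ is monotone and $1$-Lipschitz,
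$$(\sigma(z_t)-\hat y_t)^2\le(\sigma(z_t)-\hat y_t)\,(z_t-\psi(\hat y_t)).$$
Up to noise, the first factor on the right is the payoff $r_t$. The bank on $x$ controls its correlation with $z_t$, and the ramps control its correlation with $\psi(\hat y_t)$. This gives Theorem 1.

For Theorem 2, we regard the entire difference $z_t-\psi(\hat y_t)$ as the output of one LDS driven by $v^K$. The second entry of the minimum in (2) then shrinks along with the error.

## 5 Lower bounds

The *bipartite planted clique conjecture* [28] concerns $N\times M$ binary matrices, with $N$ and $M$ polynomially related. Under the null distribution, the entries are independent fair bits. Under the planted distribution, a uniformly random $k_1\times k_2$ submatrix is then set to all ones. The conjecture implies that if $k_1=o(\sqrt N)$ and $k_2=o(\sqrt M)$, no randomized polynomial-time test distinguishes the two with error probabilities tending to zero.

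**Theorem 6.**

(a) Assume the conjecture. For all constants $c,\varepsilon>0$, no polynomial-time algorithm guarantees $\mathbb E\,\mathsf{Err}\le(d\log T)^cN^{1/2-\varepsilon}$ in the setting of Theorem 1. This holds even for $n=1$, $R=S=2$, $L=0$ and a known link.

(b) In the setting of Theorem 2(a), with $\alpha=1/4$ and $\xi=0$, every algorithm has worst-case expected error $\Omega(T^{1/3})$.

(c) In the convex setting, every algorithm has worst-case expected regret $\Omega(R\sqrt N)$.

The proofs are in Appendix D. The instances in part (a) involve at most $2^d$ candidate systems, so exponential weights achieves error $O(d)$ on them in exponential time. The barrier is therefore purely computational.

## 6 Conclusion

A convex relaxation over phases suffices to learn general LDSs through unknown monotone links, from intermittent labels, and under arbitrary convex Lipschitz losses.

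Three questions remain. Our exponents of $d$ are probably not optimal. We do not know whether the fast rates of Theorem 2 survive missing labels. Finally, we handle hidden-state noise only for invertible links with all rounds labeled, and it would be valuable to track such noise through a saturating sensor.

## A Proof of the approximation theorem

Throughout the appendices, $C_0$ is large enough that $e^{\Lambda/4}$ exceeds each of the finitely many fixed polynomials in $d,n,S,T,\Lambda$ that arise.

### A.1 Cancelling the poles with bounded filters

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, with multiplicity. Put $q(\zeta)=\prod_l(1-\lambda_l\zeta)$ and $\omega_l=-\arg\lambda_l$, choosing $\omega_l$ arbitrarily if $\lambda_l=0$.

**Lemma 7.** For every integer $s\ge1$ there is a real polynomial $H_s$ of degree at most $3d^2s\ln(4d)$ with the following properties.

(a) $q$ divides $H_s$, and $\zeta^s$ divides $H_s-1$.

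(b) On the unit circle, $|H_s|\le e^2$ and $|H_s/(1-\lambda_l\zeta)|\le3e^2ds$ for every $l$.

(c) $|1-H_s(e^{\mathrm i\theta})|\le2e^2\sum_l\mathcal E_{s,l}(\theta)$, where $\mathcal E_{s,l}(\theta)=\min\big\{1,\frac{2}{ds|\theta-\omega_l|}\big\}$.

*Proof.* Let $\gamma=1-\frac1{2ds}$ and $J=\lceil2ds\ln(4d)\rceil$, so that $\gamma^J\le\frac1{4d}$. Define
$$c(\zeta)=\frac{1-\gamma}{1-\gamma\zeta},\qquad b(\zeta)=\zeta^sc(\zeta)\,\frac{1-\gamma^J\zeta^J}{1-\gamma^J},\qquad H_s(\zeta)=\prod_{l=1}^d\big(1-b(\lambda_l\zeta)\big).$$
The polynomial $b$ has nonnegative coefficients, supported on lags $s,\dots,s+J-1$, and $b(1)=1$. This gives (a) and the degree bound. The eigenvalues come in conjugate pairs, so $H_s$ is real.

The map $(1-\zeta)/(1-\gamma\zeta)$ sends the closed unit disk onto the disk with diameter $[0,2/(1+\gamma)]$. Hence, for $|\zeta|\le1$,
$$|1-c|\le\frac{2\gamma}{1+\gamma}\le1,\qquad |c-\zeta^sc|\le s|1-\zeta||c|\le\frac1d,\qquad |\zeta^sc-b|\le\frac{2\gamma^J}{1-\gamma^J}\le\frac1d .$$
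Thus $|1-b|\le1+2/d$, and any product of distinct factors of $H_s$ has modulus at most $e^2$. The polynomial $(1-b)/(1-\zeta)$ has nonnegative coefficients with sum $b'(1)\le s+2ds$. These two facts prove (b).

Telescoping the product gives $|1-H_s(\zeta)|\le e^2\sum_l|b(\lambda_l\zeta)|$. Part (c) now follows from $|b|\le2|c|$ and
$$|1-\gamma\lambda_le^{\mathrm i\theta}|\ge\max\{1-\gamma,\ |\theta-\omega_l|/\pi\}.\qquad\square$$

### A.2 Separating the phases

We use the classical Dolph–Chebyshev window.

**Lemma 8.** Let $s\ge\Lambda$ be an integer, and put $\delta=\Lambda/s$ and $\theta_j=\pi j/s$. There are nonnegative trigonometric polynomials $\chi_0,\dots,\chi_{2s-1}$ of degree at most $s$ that sum to $1$ and satisfy $\chi_j(\theta)\le4e^{-\Lambda}$ whenever $|\theta-\theta_j|\ge\delta$.

*Proof.* The function $Y(\theta)=\mathsf T_s\big(\cos(\theta/2)/\cos(\delta/2)\big)^2$ is a trigonometric polynomial of degree $s$. It is at most $1$ for $\delta\le|\theta|\le\pi$. Since $1/\cos(\delta/2)\ge\cosh(\delta/2)$, we have $Y(0)\ge\cosh^2(s\delta/2)\ge e^\Lambda/4$.

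The sum $\sum_jY(\theta-\theta_j)$ is constant, because the degree is less than $2s$. This constant is at least $Y(0)$. Let $\chi_j$ be $Y(\theta-\theta_j)$ divided by it. $\square$

### A.3 The decomposition

**Theorem 9.** Consider an LDS with $d$ hidden states and $n'\le n+2T$ inputs, such that $\rho(A)\le1$ and $\|g_t\|_1\le5TS$ for $t<T$. There are vectors $u_a$, $a\in\mathcal A$, with $\|u_a\|_2\le e^{\Lambda/4}$ and the following property. On every stream in $[-1,1]^{n'}$, the output $z$ and the signals $z_t^a=\langle u_a,X_t^a\rangle$ satisfy
$$\Big\|z-\sum_az^a\Big\|_\infty\le e^{-\Lambda/4},\qquad \sum_a\|z^a\|_p\le\Gamma\|z\|_p+e^{-\Lambda/4}\quad(1\le p\le\infty),$$
where $1\le\Gamma=O(\sqrt{\tau d}\,\Lambda^{5/2})=\tilde O(d^{3/2})$.

*Proof.* Let $G(\zeta)=\sum_tg_t\zeta^t=D+C(\mathrm{Id}-\zeta A)^{-1}B$. By Cramer's rule, $qG$ is a polynomial of degree at most $d$.

**Step 1: a partition of the identity.** For each scale $s$, put $U_s=H_{2s}-H_s$ and $\phi_{s,j}=\chi_jU_s$, where $\chi_j$ is viewed as a Laurent polynomial in $\zeta=e^{\mathrm i\theta}$.

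Since $\zeta^s$ divides $U_s$, each $\phi_{s,j}$ is an ordinary polynomial. Since $q$ also divides $U_s$, so is $\phi_{s,j}G$. Both have degree at most $6d^2s\ln(4d)+d+s<\tau s$. Twice the largest scale exceeds $T$, so telescoping gives
$$H_\Lambda+\sum_{s,j}\phi_{s,j}\equiv1\pmod{\zeta^T}. \tag{3}$$

**Step 2: the total weight.** Fix $s$, and write $\|\cdot\|_{L^2}$ for the normalized norm on the circle. Lemma 7(c) gives $|U_s|\le4e^2\sum_l\mathcal E_{s,l}$. By Cauchy–Schwarz and Parseval, the coefficient norms satisfy
$$\sum_j\|\phi_{s,j}\|_1\le4e^2\sqrt{\tau s}\,\sum_l\sum_j\|\chi_j\mathcal E_{s,l}\|_{L^2}.$$

Fix $l$. There are $O(\Lambda)$ indices $j$ with $|\theta_j-\omega_l|\le2\delta$, and each contributes at most $\|\mathcal E_{s,l}\|_{L^2}=O(1/\sqrt{ds})$. For any other $j$, split the circle at distance $\delta$ from $\theta_j$ to get
$$\|\chi_j\mathcal E_{s,l}\|_{L^2}\le\frac{4\sqrt\delta}{ds|\theta_j-\omega_l|}+4e^{-\Lambda}\|\mathcal E_{s,l}\|_{L^2}.$$
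Over these indices, $\sum_j1/(s|\theta_j-\omega_l|)=O(\log s)=O(\Lambda)$, and $se^{-\Lambda}\le1$. The full sum over $j$ is therefore $O(\Lambda^{3/2}/\sqrt{ds})$.

There are $d$ values of $l$ and $O(\Lambda)$ scales, and $\|H_\Lambda\|_1\le e^2\sqrt{\tau\Lambda}$. Hence
$$\|H_\Lambda\|_1+\sum_{s,j}\|\phi_{s,j}\|_1\le\Gamma. \tag{4}$$

**Step 3: each piece has a single phase.** Let $P_s$ be the truncation of the polynomial $\zeta^{-s}U_sG$ to degrees below $T$. Its coefficients involve only $g_0,\dots,g_{T-1}$. On the unit circle, the row vector $P_s(\zeta)$ therefore has $\ell_1$ norm at most
$$5T^2S\|U_s\|_1\le10e^2T^2S\sqrt{\tau s}\le e^{\Lambda/4}.$$
Since $\zeta^s\chi_j$ is a polynomial, the coefficient of $\phi_{s,j}G$ at any lag $t<T$ equals
$$\frac1{2\pi}\int e^{\mathrm is\theta}\chi_j(\theta)P_s(e^{\mathrm i\theta})\,e^{-\mathrm it\theta}\,d\theta .$$

Suppose that $t<\tau s$. First discard the part of the integral with $|\theta-\theta_j|>\delta$, where $\chi_j\le4e^{-\Lambda}$. On the remaining arc, $|t(\theta-\theta_j)|\le\tau\Lambda$. Replacing $e^{-\mathrm it(\theta-\theta_j)}$ by its Taylor polynomial of degree $k-1$ changes it by at most
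$$(\tau\Lambda)^k/k!\le(e/8)^k\le e^{-\Lambda}.$$
The result is $e^{-\mathrm it\theta_j}$ times a polynomial in $t$ of degree less than $k$. The total error, in $\ell_1$ norm, is at most $5e^{-3\Lambda/4}\le e^{-\Lambda/2}$. For $t\ge\tau s$, the coefficient is exactly zero.

The remaining piece $H_\Lambda G$ has degree less than $\tau\Lambda\le k$. By polynomial interpolation, its coordinates, restricted to lags below $T$, lie in $\mathcal F_{\Lambda,0}$.

**Step 4: conclusion.** Add $H_\Lambda$ to $\phi_{\Lambda,0}$, and replace the coefficients of every $\phi_a$ by their real parts. By (3) and (4), the new filters sum to the identity on lags below $T$ and have total $\ell_1$ norm at most $\Gamma$. Since $G$ is real, Step 3 provides filters $f_a$ with coordinates in $\mathcal F_a$ such that
$$\|(\phi_a*g)_t-(f_a)_t\|_1\le e^{-\Lambda/2}\qquad(t<T).$$

Let $u_a$ list the coefficients of $f_a$ in the orthonormal basis. Then $\|u_a\|_2\le\sqrt T(5TS\Gamma+1)\le e^{\Lambda/4}$. On every stream,
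$$\|z^a-\phi_a*z\|_\infty\le Te^{-\Lambda/2}.$$
We have $\sum_a\phi_a*z=z$. Causality and Young's inequality give $\|\phi_a*z\|_p\le\|\phi_a\|_1\|z\|_p$. Summing over $a$ proves both claims, because $|\mathcal A|T^2e^{-\Lambda/2}\le e^{-\Lambda/4}$. $\square$

## B Proof of the correlation bound

### B.1 A single gambler

**Lemma 10.** Consider a gambler with parameter $\ell\ge\max\{1,\ln T\}$ and features $X_t\in\mathbb R^M$ of norm at most $e^\ell$. Its vector $w$ always has norm $O(\sqrt Te^\ell)$. If its final wealth is at most $e^\ell$, then for every $u\in\mathbb R^M$ the signal $c_t=\langle u,X_t\rangle$ satisfies
$$\sum_tr_tc_t\le2\sqrt{\mathcal R\sum_tr_t^2c_t^2}+\mathcal R\big(2\|c\|_\infty+e^{-\ell}\|u\|_2\big),\qquad \mathcal R=14M\ell .$$

*Proof.* Let $u'$ satisfy $|\langle u',X_t\rangle|\le1/2$ for all $t$. Consider one update, from $(w,Q)$ to $(w^+,Q^+)$. The projection satisfies $\langle\tilde w,X\rangle=\beta$. Thus $\vartheta=\langle\nabla,u'-\tilde w\rangle$ obeys
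$$1+\vartheta=\frac{1+r\langle u',X\rangle}{1+r\beta}\in[1/3,3].$$
In this range, $\ln(1+\vartheta)\le\vartheta-\vartheta^2/8$.

Projection does not increase the $Q$-distance to $u'$. Expanding the update therefore gives
$$\|w^+-u'\|_{Q^+}^2\le\|w-u'\|_Q^2-2(\vartheta-\vartheta^2/8)+\nabla^\top(Q^+)^{-1}\nabla. \tag{5}$$
The last term equals $4(1-\det Q/\det Q^+)$. It is at most $4$, and also at most $4\ln(\det Q^+/\det Q)$. Taking $u'=0$ shows that $\|w\|_Q^2$ grows by $O(1)$ per update, which proves the bound on $w$.

Now sum (5) over the updates. Since $\|\nabla\|_2\le2e^\ell$, we obtain
$$\sum_t\ln(1+r_t\langle u',X_t\rangle)\le\ln W_T+\tfrac12e^{-2\ell}\|u'\|_2^2+2M\ln(1+e^{5\ell}).$$
For $u\neq0$, take $u'=\mu u$ with $0<\mu\le\mu_0=(2\|c\|_\infty+e^{-\ell}\|u\|_2)^{-1}$. The right side is then at most $\mathcal R$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_tr_tc_t\le\mu\sum_tr_t^2c_t^2+\mathcal R/\mu .$$
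Choose $\mu=\min\{\mu_0,(\mathcal R/\sum_tr_t^2c_t^2)^{1/2}\}$. $\square$

### B.2 Proof of Theorem 5

Apply Lemma 10 to each vector $u_a$ of Theorem 9, with $\mathcal R=28kn'\Lambda$. The quantity $(\sum_tr_t^2(z_t^a)^2)^{1/2}$ is at most $\|r\|_2\|z^a\|_\infty$, and also at most $\|z^a\|_2$. Summing either bound over $a$ gives
$$\sum_tr_tz_t\le2\Gamma\sqrt{\mathcal R}\,\min\{\|r\|_2\|z\|_\infty,\|z\|_2\}+2\Gamma\mathcal R\|z\|_\infty+\epsilon_0,$$
where
$$\epsilon_0=(T+2\sqrt{\mathcal RT}+2\mathcal R)e^{-\Lambda/4}+|\mathcal A|\mathcal Re^{-3\Lambda/4}\le1 .$$
This implies (2) with $\kappa=2\Gamma\sqrt{\mathcal R}$. $\square$

## C Proofs of the main theorems

### C.1 Wealth and running time

In a labeled round of Algorithm 1, the total wealth changes by $(y_t-\hat y_t)\Phi_t(\hat y_t)$. This is nonpositive in the first two cases of step 2 and at most $1/T$ in the third. There are $O(T\Lambda^2)$ gamblers, so the total wealth never exceeds $e^\Lambda$. Lemma 10 and Theorem 5 thus apply on every run.

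Each feature vector is Lipschitz in the candidate prediction, with a constant polynomial in $T$. By the bounds on wealth and on $\|w\|_2$, the function $\Phi_t$ is $e^{O(\Lambda)}$-Lipschitz. In the third case it changes sign on $[0,1]$, so bisection succeeds in $O(\Lambda)$ steps. All remaining operations are linear algebra in dimension at most $2k(n+2T)$, or convolutions of length $T$.

Below, $\Delta_t=\sigma(z_t)-\hat y_t$ in labeled rounds and $\Delta_t=0$ otherwise. Thus $r=\Delta+\nu+\xi$ and $\mathsf{Err}=\|\Delta\|_2^2$.

### C.2 Proof of Theorem 1

Let $\psi_i$ be the smallest point of $I$ with $\sigma(\psi_i)=i/T$. Define
$$\psi=\psi_0\,\mathrm{ramp}_0+\sum_{i=1}^T(\psi_i-\psi_{i-1})\,\mathrm{ramp}_i .$$
This function interpolates the points $(i/T,\psi_i)$ linearly. By monotonicity, $|\sigma(\psi(y))-y|\le1/T$ on $[0,1]$, and the coefficients have $\ell_1$ norm at most $3R$.

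Put $c_t=z_t-\psi(\hat y_t)$, so that $|c_t|\le2R$. Apply Theorem 5 to $z$, and Lemma 10 with $u=\pm1$ to each ramp. For some $\kappa'=\tilde O(d^{5/2}\sqrt n)$, this gives
$$\sum_tr_tc_t\le\kappa'R\|r\|_2+\kappa'^2R. \tag{6}$$

In a labeled round, let $\Delta_t'=\sigma(z_t)-\sigma(\psi(\hat y_t))$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, $\Delta_t'c_t\ge\Delta_t'^2$. Since $|\Delta_t-\Delta_t'|\le1/T$, it follows that $\Delta_tc_t\ge\Delta_t^2-4R/T$. Summing gives
$$\mathsf{Err}\le\sum_tr_tc_t-\sum_t\nu_tc_t+2R\|\xi\|_1+4R .$$

Insert (6), together with $\|r\|_2\le\sqrt{\mathsf{Err}}+\|\nu\|_2+\|\xi\|_2$. As $|\xi_t|\le2$, the AM–GM inequality gives
$$\kappa'R\big(\sqrt{\mathsf{Err}}+\|\xi\|_2\big)\le\tfrac12\mathsf{Err}+\|\xi\|_1+\kappa'^2R^2 .$$
Consequently,
$$\tfrac12\mathsf{Err}\le\kappa'R\|\nu\|_2+2\kappa'^2R^2+3R\|\xi\|_1+4R-\sum_t\nu_tc_t .$$
Each $c_t$ is determined before $\nu_t$ is drawn, so the last sum has mean zero. Finally, $\mathbb E\|\nu\|_2\le\sqrt V$. $\square$

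### C.3 Proof of Theorem 2

Let $\psi=\sigma^{-1}$ and $c_t=z_t-\psi(\hat y_t)$. Note that $\alpha\le1$. The numbers $c_t$ and $\Delta_t$ have the same sign, and $\alpha|c_t|\le|\Delta_t|\le|c_t|$. Hence $Z=\sum_t\Delta_tc_t$ satisfies $\mathsf{Err}\le Z$ and $\|c\|_2^2\le Z/\alpha$.

Let $\kappa$ be the constant of Theorem 5 for the bank on $v^K$. Suppose that a signal $\tilde c=c+\epsilon$ satisfies inequality (2). Since $\Delta=r-\nu-\xi$,
$$
\begin{aligned}
Z&=\langle r,\tilde c\rangle-\langle\xi,\tilde c\rangle-\langle\nu,\tilde c\rangle-\langle\Delta,\epsilon\rangle\\
&\le(\kappa+\|\xi\|_2)\big(\sqrt{Z/\alpha}+\|\epsilon\|_2\big)+\kappa^2\|\tilde c\|_\infty+1-\langle\nu,\tilde c\rangle+\sqrt Z\,\|\epsilon\|_2 .
\end{aligned}
$$
By AM–GM, we can absorb the two terms containing $\sqrt Z$ into the left side. This yields
$$\mathsf{Err}\le\frac{3(\kappa+\|\xi\|_2)^2}{\alpha}+3\|\epsilon\|_2^2+2\kappa^2\|\tilde c\|_\infty+2-2\langle\nu,\tilde c\rangle. \tag{7}$$

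Let $P$ be a polynomial attaining $E_K$. Since $E_K\le R$, we have $|P|\le2R$ on $[0,1]$. The Chebyshev coefficients of $P$ are thus at most $4R$ in magnitude.

**Part (a).** Take $\tilde c_t=z_t-P(\hat y_t)$. This is the output on $v^K$ of an LDS with the same matrix $A$, with the coefficients of $-P$ placed in the feedthrough $D$. Its impulse response has norm at most $S+4KR\le5TS$ at each lag below $T$, so Theorem 5 applies. We have $\|\epsilon\|_2^2\le TE_K^2$, $\|\tilde c\|_\infty\le3R$ and $\mathbb E\langle\nu,\tilde c\rangle=0$. Substituting into (7) proves the claim.

**Part (b).** Now $z=G*x+G_\eta*\eta$, where $G_\eta=C(\mathrm{Id}-\zeta A)^{-1}$. With $H=H_1$ from Lemma 7, take
$$\tilde c=(1-H)*P(y)+(HG)*x-P(\hat y).$$
The filter $1-H$ has no constant term. Hence $\tilde c$ is obtained from $v^K$ by a filter supported on lags below $\tau$. It is therefore a linear function of the features of the single gambler $(\Lambda,0)$, with coefficient norm at most $e^{\Lambda/4}$. Lemma 10 shows that it satisfies (2). Its error is
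$$\epsilon=(1-H)*(P(y)-z)-(HG_\eta)*\eta+(\psi-P)(\hat y).$$

We have $|P(y_t)-z_t|\le\min\{E_K+|\xi_t|/\alpha,\ 3R\}$. Moreover,
$$HG_\eta=C\Psi\,\mathrm{diag}\big(H/(1-\lambda_l\zeta)\big)\Psi^{-1}$$
is a polynomial of degree less than $\tau$. By Lemma 7(b), its norm on the circle is at most $3e^2dR_\Psi$. Parseval and Cauchy–Schwarz now give
$$\|\epsilon\|_2^2=O\Big(TE_K^2+\frac{\|\xi\|_2^2}{\alpha^2}+d^2R_\Psi^2\sum_t\|\eta_t\|_2^2\Big),\qquad \|\tilde c\|_\infty=O\big(\sqrt\tau\,(R+dR_\Psi)\big).$$
Substitute these bounds into (7), with $\nu=0$. $\square$

### C.4 Proof of Theorem 3

**Part (a).** By convexity, the regret is at most $\sum_tr_tz_t-\sum_tr_t\hat z_t$. The second sum equals the average final wealth minus one. The first is at most $NR\le TS$.

If some gambler ends with wealth above $e^\Lambda$, the second sum exceeds $e^\Lambda/|\mathcal A|-1\ge TS$, so the regret is nonpositive. Otherwise Theorem 5 applies, and the second sum is at least $-1$. The regret is then at most
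$$R\min\{N,\ \kappa\sqrt N+\kappa^2\}+2\le2\kappa R\sqrt N+2 .$$

**Part (b).** Run Algorithm 2 with one gambler for each tuple $(a_1,\dots,a_i)\in\mathcal A^i$, for $0\le i\le p$. Give it the features $X_t^{a_1}\otimes\cdots\otimes X_t^{a_i}$ and the parameter $\ell=p\Lambda$. There are at most $(|\mathcal A|+1)^p$ gamblers. As in part (a), we may assume that all final wealths are at most $e^{p\Lambda}$.

Consider a monomial of degree at most $p$ in the coordinates of $z_t$. Apply Theorem 9 to each factor and expand the product. The error is at most $2^pe^{-\Lambda/4}$ per round. Each resulting term is linear in the features of one gambler, with coefficient norm at most $e^{p\Lambda/4}$. The sup norms of these terms sum to at most $(\Gamma+1)^p$.

Summing Lemma 10 over the terms bounds the correlation of $r$ with the monomial by
$$\kappa_p\sqrt N+\kappa_p^2+2^p+1,\qquad \kappa_p=2(\Gamma+1)^p\sqrt{14(2kn)^pp\Lambda}.$$
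The correlation is also at most $N$, and hence at most $2\kappa_p\sqrt N+2^p+1$. The same bound holds for the negative of the monomial. Summing over the monomials of $F$, weighted by the magnitudes of their coefficients, completes the proof. $\square$

## D Proof of the lower bounds

**Part (a).** Suppose that such an algorithm exists. We may assume $c\ge1$ and $\varepsilon<1/2$. Consider planted clique with
$$M=\lceil N^{\varepsilon/(4c)}\rceil,\qquad k_1=\lceil N^{(1-\varepsilon)/2}\rceil,\qquad k_2=\lceil M^{1/3}\rceil .$$
For each column $j$, run the algorithm with $d=M-1$ as follows. For each row in turn, feed the $M-1$ entries outside column $j$ as scalar inputs. In the last of these rounds, reveal the entry in column $j$ as the label. Compute the score
$$\Sigma_j=\sum_{t\text{ labeled}}\big(\tfrac14-(y_t-\hat y_t)^2\big).$$
Declare the matrix planted if some $\Sigma_j\ge k_1/8$.

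Write $b_t=\hat y_t-1/2$. Under the null distribution, each summand is $\pm b_t-b_t^2$ with a fresh fair sign. Since $\cosh(2b)\le e^{2b^2}$, we have $\mathbb Ee^{2\Sigma_j}\le1$. The test therefore errs with probability at most $Me^{-k_1/4}=o(1)$.

Under the planted distribution, let $j$ be a planted column. A shift register with $M-1$ states can output, at the end of each row, twice the average of that row's entries in the other planted columns. Its output lies in $[0,2]$ at all times, and equals $2$ at the end of each planted row. By Hoeffding's inequality, it is at most $3/2$ at the end of every other row, except with probability $Ne^{-(k_2-1)/8}=o(1)$.

Condition on the planted submatrix and on inputs for which this holds. The run is then a valid instance with $L=0$ and the link $\sigma(z)=\max\{1/2,\,z-1\}$ on $[0,2]$, extended with slope one to $[-1/2,0]$. The assumed guarantee gives $\mathbb E\,\mathsf{Err}=o(k_1)$. Expanding the squares,
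$$\Sigma_j=\frac{k_1}4-\mathsf{Err}+2\sum_t\nu_tb_t,$$
where $\nu_t=\pm1/2$ on unplanted rows and $\nu_t=0$ on planted rows. The last term has mean zero and variance at most $\mathbb E\,\mathsf{Err}$. By the Markov and Chebyshev inequalities, $\Sigma_j\ge k_1/8$ with probability $1-o(1)$. This contradicts the conjecture.

**Part (b).** This is the standard nonparametric construction. Let $z_t=x_t$ and $J=\lfloor T^{1/3}\rfloor$. Present each input $i/J$, for $1\le i\le J$, in $J^2$ rounds, with Bernoulli labels. Set
$$\sigma(i/J)=\frac14+\frac i{2J}\pm\frac1{8J},$$
with independent fair signs. Interpolate linearly and extend with slope one, so that all slopes lie in $[1/4,1]$.

Each sign affects only the labels at its own input. The two possible laws of these $J^2$ labels have Kullback–Leibler divergence at most $4/7$. By Pinsker's inequality, any guess of the sign is wrong with constant probability. Each of the $J^3$ rounds therefore contributes expected error $\Omega(J^{-2})$, for a total of $\Omega(J)$.

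**Part (c).** Take $x_t=1$ and $\mathcal L_t(z)=\pm z$, with independent fair signs. Every learner has expected loss zero. The better of the two systems $z_t=\pm Rx_t$ has expected loss $-\Omega(R\sqrt N)$. $\square$
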